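\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\setlist{nosep}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\bu}{b_{\mathrm u}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\eig}{eig}
\DeclareMathOperator{\sech}{sech}

\title{Ridges to reflections: A global theory of Lyapunov ridges\\
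at multiclass decision boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ridges of the Finite-Time Maximum Lyapunov Exponent (FTMLE) are often read as
a picture of a classifier's decision boundary. For Gaussian classes on a
regular simplex, Panahi, Nazerian, and Pezeshki showed that the boundary can be
a local maximum or a local minimum of the probability-level FTMLE, according to
the sign of a Taylor coefficient. We make this theorem global and determine how
far it extends. For the simplex, we prove that every line crossing the boundary
normally carries either one peak, on the boundary, or exactly two symmetric
peaks. We locate the peaks within sharp bounds, show that the degenerate case
is always a fourth-order maximum, and find the exact transition thresholds for
every number of classes. We then allow arbitrary priors, any common covariance,
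and any means of which no three are collinear. If even a small patch of the
boundary is an FTMLE extremum with normal leading direction, the whole posterior
must be mirror symmetric across that patch. When every class is predicted
somewhere, all facets have such patches exactly when, after a translation, the
classifier is bias-free and its centered weights form one orbit of a finite
reflection group. We extend the maximum--minimum criterion to these models and
compute the leading displacement of the ridge when the symmetry is absent.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A sensitivity map can resemble a decision boundary without coinciding with it.
If the boundary lies in a valley of the map, the strongest response occurs
somewhere else, and a local calculation does not say where. If the boundary
lies on a ridge, the agreement may be a general property of classification or a
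consequence of symmetry in the example. Our aim is to answer both questions for
multiclass classifiers with affine logits.

The dynamical formulation regards the layers of a network as time steps. The
Finite-Time Maximum Lyapunov Exponent (FTMLE) is then the logarithm of the
largest stretching factor of an input perturbation, divided by the depth. FTMLE
ridges have been observed along class boundaries in feed-forward networks
\citep{Storm2024} and in neural ordinary differential equations
\citep{Wohrer2026}.

The closest earlier work is that of \citet{Panahi2026}, whose framework we
adopt. They study $C$ equally likely spherical Gaussian classes centered on a
regular simplex and prove that the leading input direction is normal to each
smooth boundary facet. Their main multiclass result, Theorem~3.6, gives a
coefficient $\psi_{ij}$ whose sign distinguishes a local normal maximum from a
local normal minimum. For $C=3$ they also find the transition point and settle
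the case $\psi_{ij}=0$. These results leave open the shape of the profile away
from the facet, the transition and the degenerate case for $C\geq4$, and all
other multiclass arrangements.

Several neighboring lines of research bear on these questions.
\citet{Bonnasse2025} show that unequal class covariances move the maxima of the
categorical Fisher information off the boundary. The displacement studied here
occurs with a common covariance and is caused by competing classes. The softmax
Jacobian is a multinomial covariance matrix, whose spectrum at a fixed
probability vector is well understood \citep{Watson1996,Withers2014}; we use
the classical secular equation for it \citep{Golub1973}. Symmetric weights
arise in neural collapse \citep{Papyan2020} and are imposed by design in
regular-polytope classifiers \citep{Pernici2021}. The idea of generating a
finite group from the reflections in the edges of a polytope comes from the
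theory of Coxeter matroids \citep{Gelfand1987}. Our task is to derive such
reflections from the FTMLE.

We proceed in two stages. In the regular simplex, we prove that the sign of
$\psi_{ij}$ controls the entire normal line, which has one peak if
$\psi_{ij}\leq0$ and exactly two otherwise (Theorem~\ref{thm:global}). The
theorem also bounds the position of the peaks sharply, and
Corollary~\ref{cor:thresholds} gives the exact thresholds for all $C$.

We then remove the simplex assumption. The local criterion extends to facets
across which the model is mirror symmetric (Proposition~\ref{prop:mirror}).
Conversely, if no three means are collinear, normal alignment and normal
extremality on any open patch force this symmetry. This leads to a
classification by finite reflection groups (Theorem~\ref{thm:rigidity}). A
formula for the displacement of the ridge gives two further classifications
that use the FTMLE magnitude alone (Theorem~\ref{thm:magnitude}).

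Section~\ref{sec:framework} fixes the setting. Section~\ref{sec:simplex} treats
the simplex, Section~\ref{sec:general} treats general class geometry, and
Section~\ref{sec:conclusions} concludes. All proofs are in the appendices.

\section{Mathematical framework}\label{sec:framework}

\textbf{Classifier dynamics and the probability endpoint.}
A classifier sends $x\in\R^d$ through $K$ hidden layers, a readout, and a
softmax, producing a probability vector $p_\theta(x)\in\R^C$. Its expansion and
FTMLE are
\[
  \Lambda_p(x)=\norm{Dp_\theta(x)},\qquad
  \lambda_p(x)=\frac1{K+2}\log\Lambda_p(x).
\]
Vector norms are Euclidean and matrix norms are spectral. The two fields have
the same extrema and the same intervals of monotonicity along any line. We call
$\pm n$ the \emph{unique leading direction} at $x$ if the largest singular
value of $Dp_\theta(x)$ is simple and has right singular vector $n$.

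\begin{definition}[Normal extremum]
A smooth boundary point $x_0$ with unit normal $n$ is a \emph{normal maximum}
(\emph{normal minimum}) if $s\mapsto\lambda_p(x_0+sn)$ has a local maximum
(minimum) at $0$. In either case it is a \emph{normal extremum}.
\end{definition}

\subsection{Statistical and geometric setting}

\begin{assumption}[Gaussian classes with a common covariance]\label{ass:gaussian}
There are $C\geq3$ classes, with priors $\pi_m>0$ and distributions
$\mathcal N(\mu_m,\Sigma)$. The means are distinct and $\Sigma$ is positive
definite. The classifier equals the Bayes posterior, $p_\theta=\eta$.
\end{assumption}

This assumption is in force throughout. Its last part holds for a
well-specified population minimizer of cross-entropy
\citep[Lemma~2.3]{Panahi2026}. Bayes' rule gives $\eta=\softmax(\ell)$ with
\[
  \ell_m(x)=w_m^\top x+\log\pi_m-\tfrac12\mu_m^\top w_m,
  \qquad w_m\coloneqq\Sigma^{-1}\mu_m .
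\]
The centered weights are $\nu_m\coloneqq w_m-C^{-1}\sum_kw_k$.

\textbf{Facet coordinates.}
Let $H_{ij}\coloneqq\{\ell_i=\ell_j\}$. A \emph{facet} is a nonempty set of the
form
\[
  \B_{ij}\coloneqq\{x\in H_{ij}:\eta_i(x)>\eta_m(x)\text{ for all }m\neq i,j\}.
\]
It is relatively open in the hyperplane $H_{ij}$. We call the classes
$m\neq i,j$ \emph{competitors}. At $x_0\in\B_{ij}$, put $p_m=\eta_m(x_0)$ and
\[
  a\coloneqq p_i=p_j,\qquad b_m\coloneqq p_m\quad(m\neq i,j),\qquad
  b\coloneqq\sum_{m\neq i,j}b_m=1-2a .
\]
Define $\kappa>0$, the unit normal $n$, scalars $\xi_m$, and vectors
$z_m\perp n$ by
\[
  w_i-w_j=2\kappa n,\qquad w_m=\frac{w_i+w_j}{2}+\kappa(\xi_mn+z_m).
\]
Thus $\xi_i=1$, $\xi_j=-1$, and $z_i=z_j=0$. Also $\xi_m=0$ exactly when $w_m$
is equidistant from $w_i$ and $w_j$. For $t\in\R$ and $y\perp n$,
\begin{equation}\label{eq:coordinates}
  \eta_m\!\left(x_0+\frac{tn+y}{\kappa}\right)
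  =\frac{p_me^{\xi_mt+z_m^\top y}}{\sum_kp_ke^{\xi_kt+z_k^\top y}} .
\end{equation}
We write $x(t)\coloneqq x_0+tn/\kappa$ for the normal line.

\begin{assumption}[Regular simplex]\label{ass:simplex}
All distances $\norm{w_k-w_m}$, $k\neq m$, are equal.
\end{assumption}

The model of \citet{Panahi2026} satisfies Assumption~\ref{ass:simplex}, and our
$t$ is their normal coordinate.

\begin{remark}[Scope]\label{rem:scope}
Every softmax of affine logits with distinct weights arises from
Assumption~\ref{ass:gaussian}: take $\Sigma=I$ and $\mu_m=w_m$, and adjust the
priors. Results with local hypotheses therefore also apply inside a linear
region of a ReLU network, with the logit gradients as weights, whatever the
training data.
\end{remark}

\section{Input-to-probability FTMLE in the regular simplex}\label{sec:simplex}

\subsection{The global normal profile}

Let $G(p)\coloneqq\diag(p)-pp^\top$, and let $W$ have rows $\nu_m^\top$. Then
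$D\eta=G(\eta)W$. Assumption~\ref{ass:simplex} gives
$WW^\top=2\kappa^2(I-\mathbf 1\mathbf 1^\top/C)$, and $G(\eta)\mathbf 1=0$.
Hence, as in \citet[Proposition~3.3]{Panahi2026},
\[
  \Lambda_p(x(t))=\sqrt2\,\kappa f(t),\qquad
  f(t)\coloneqq\eig_{\max}G\bigl(\eta(x(t))\bigr).
\]
Their Theorem~3.6 states that $f(t)=a+\frac a2\psi_{ij}t^2+O(t^4)$, where
\begin{equation}\label{eq:psi}
  \psi_{ij}\coloneqq1-6a+\sum_{m\neq i,j}\frac{b_m(b+2b_m)}{a-b_m}
  =\sum_{m\neq i,j}\frac{b_m}{a-b_m}-1-2a .
\end{equation}
The second form follows from $b+2b_m=1-2(a-b_m)$.

\begin{theorem}[Global multiclass simplex profile]\label{thm:global}
Under Assumption~\ref{ass:simplex}, let $x_0\in\B_{ij}$. The function
$\lambda_p(x(t))$ is even, and there is a unique $t_\star\geq0$ such that it is
strictly increasing on $[0,t_\star]$ and strictly decreasing on
$[t_\star,\infty)$. Moreover:
\begin{enumerate}[label=(\alph*)]
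\item If $\psi_{ij}\leq0$, then $t_\star=0$, so $x_0$ is the unique global
maximizer on the normal line. If $\psi_{ij}>0$, then $t_\star>0$, so the only
local extrema are a minimum at $x_0$ and two global maxima at $x(\pm t_\star)$.
\item If $\psi_{ij}=0$, the maximum has order exactly four:
\[
  f(t)=a-\frac{a^2}{2}\Bigl(1+a+2a^2+\sum_{m\neq i,j}\frac{b_m^2}{(a-b_m)^2}\Bigr)t^4+O(t^6).
\]
\item In all cases,
\begin{equation}\label{eq:location}
  \frac1{2a}-1<\cosh t_\star<\frac1{2a}.
\end{equation}
Neither bound can be improved by an additive constant independent of $C$
and $x_0$.
\end{enumerate}
\end{theorem}

\noindent
A coefficient computed on the boundary thus determines the shape of the whole
profile. The single probability $a$ determines $\cosh t_\star$ to within an
interval of length one, however the remaining probability is distributed.

\begin{remark}[Wide and deep valleys]
At $x(t_\star)$, logit $i$ exceeds every other logit by at least $t_\star$. The
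peak is therefore at distance at least $t_\star/(2\kappa)$ from the entire
decision boundary, and \eqref{eq:location} gives $e^{t_\star}>1/a-3$. Also
$f\geq\eta_i(1-\eta_i)$, which equals $1/4$ somewhere on the line, so
$f(t_\star)/f(0)\geq1/(4a)$. Near the point where all classes meet, $a$ is
close to $1/C$. For large $C$, the peaks there lie at distance of order
$\kappa^{-1}\log C$ from the boundary, and their expansion exceeds its value
at $x_0$ by a factor of order $C$.
\end{remark}

\subsection{The transition for any number of classes}

On a facet, $a$ ranges over $(1/C,1/2)$. Define
\[
  a_C\coloneqq\frac{\sqrt{17C^2-44C+36}-3(C-2)}{4C}.
\]

\begin{corollary}[Sharp thresholds]\label{cor:thresholds}
Under Assumption~\ref{ass:simplex}, the normal profile has two peaks whenever
$a<a_C$, and one peak whenever $a\geq a_3$. If $C\geq4$ and $a_C\leq a<a_3$,
every facet contains points of both types with that value of $a$. The sequence
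$a_C$ decreases strictly from $a_3=(\sqrt{57}-3)/12\approx0.3792$ to the limit
$(\sqrt{17}-3)/4\approx0.2808$.
\end{corollary}

The case $C=3$ recovers the threshold in \citet[Corollary~3.8]{Panahi2026}.
That number is now seen to guarantee a global normal maximum for every $C$. For
ten classes, $a_{10}=3/10$. The posterior $(0.3,0.3,0.05,\ldots,0.05)$ is a
transition point, and there $f(t)=0.3-0.081\,t^4+O(t^6)$.

The results of this section are proved in Appendix~\ref{app:simplex}.

\section{Moving beyond the simplex: general class geometry}\label{sec:general}

We now drop Assumption~\ref{ass:simplex}. The expansion is no longer a multiple
of an eigenvalue of $G(\eta)$, and it need not be stationary on the boundary.

\subsection{Mirror facets}

\begin{definition}[Mirrors and reflection models]\label{def:mirror}
A facet is a \emph{mirror} if the set of triples $(\xi_m,z_m,p_m)$ is invariant
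under $\xi\mapsto-\xi$. The model is a \emph{reflection model} if the $\nu_m$
form one orbit of a finite group generated by orthogonal reflections, and
$\eta(x_c)$ is uniform at some point $x_c$.
\end{definition}

By \eqref{eq:coordinates}, the mirror property does not depend on $x_0$. It
implies that reflection in $H_{ij}$ permutes the components of $\eta$ and
exchanges $\eta_i$ with $\eta_j$. In a reflection model, $\eta_m(x)$ is
proportional to $\exp(\nu_m^\top(x-x_c))$. For equal priors and spherical
covariance, the definition says simply that the centered means form a
reflection orbit. Examples include regular simplices, regular polygons, boxes,
cross-polytopes, and permutohedra.

At a point $x_0$ of a mirror facet, put $v=\sum_mp_m\xi_m^2$,
$\tilde z_m=z_m-\sum_kp_kz_k$, and
\[
  A=\sum_mp_m^2\xi_m^2,\qquad
  T=\sum_mp_m^2\tilde z_m\tilde z_m^\top,\qquad
  \chi=\sum_mp_m^2(2\xi_m^2-v)\tilde z_m ,
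\]
where the sums run over all classes.

\begin{proposition}[Criterion on a mirror facet]\label{prop:mirror}
At every point $x_0$ of a mirror facet, $\lambda_p(x(t))$ is even and $x_0$ is
a normal extremum. The normal is the unique leading direction exactly when
$A>\norm T$. In that case
$\Lambda_p(x(t))=\kappa\sqrt A\,\bigl(1+\tfrac12\Psi t^2+O(t^4)\bigr)$, with
\[
  \Psi=\frac1A\Bigl[\sum_mp_m^2\bigl(2\xi_m^4-5v\xi_m^2+v^2\bigr)
  +\chi^\top(AI-T)^{-1}\chi\Bigr].
\]
The point is then a strict normal maximum if $\Psi<0$ and a strict normal
minimum if $\Psi>0$.
\end{proposition}

For the regular simplex, $\Psi=\psi_{ij}$ by uniqueness of Taylor coefficients.

\subsection{An exact boundary signature forces symmetry}

Call a nonempty relatively open subset of a facet an \emph{exact patch} if each
of its points is a normal extremum with unique leading direction $\pm n$. These
are the two properties that \citet{Panahi2026} found for the simplex.

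\begin{theorem}[Reflection rigidity]\label{thm:rigidity}
Suppose that no three means are collinear.
\begin{enumerate}[label=(\alph*)]
\item A facet that contains an exact patch is a mirror.
\item Suppose also that each class is the unique Bayes decision at some input.
Then every facet contains an exact patch if and only if the model is a
reflection model.
\end{enumerate}
\end{theorem}

\noindent
The patch in (a) may be arbitrarily small, yet it constrains every class,
including those with negligible posterior there. The theorem concerns one fixed
model and involves no low-noise limit. A mirror imposes a nontrivial algebraic
relation on the means, so for $d\geq2$ almost every choice of means admits no
exact patch at all. By Remark~\ref{rem:scope}, part (a) also constrains the
logit gradients within a linear region of a ReLU classifier.

\subsection{Ridge displacement and magnitude-only rigidity}

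A ridge survives without symmetry wherever the competitors have little mass,
but it moves. Call a competitor $m$ \emph{unmatched} if $(-\xi_m,z_m,p_m)$ is
not the triple of any class. Let $\bu\leq b$ be the total posterior mass of the
unmatched competitors.

\begin{proposition}[Ridge displacement]\label{prop:shift}
For each facet there is $b_0>0$ with the following property. If $b\leq b_0$,
then $\lambda_p(x(t))$ is smooth on $[-1,1]$ and has exactly one critical point
$t_\star$ there. This point is a strict maximum, and
\begin{equation}\label{eq:shift}
  t_\star=-\sum_{m\neq i,j}b_m\xi_m+O(b\,\bu).
\end{equation}
Both $b_0$ and the implied constant depend only on the collection of pairs
$(\xi_m,z_m)$.
\end{proposition}

To leading order, each competitor pushes the ridge away from its own side of
the facet. The factor $\bu$ in the error lets us detect an asymmetry even when
symmetric competitors carry far more mass. Call the boundary \emph{extremal} if
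every point of every facet is a normal extremum. No condition on the leading
direction is imposed.

\begin{theorem}[Magnitude-only rigidity]\label{thm:magnitude}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If the means are affinely independent, the boundary is extremal if and
only if Assumption~\ref{ass:simplex} holds.
\item Fix arbitrary distinct means, equal priors, and a positive definite
$\Sigma_0$, and let $\Sigma=\sigma^2\Sigma_0$. Either the model is a reflection
model with extremal boundary for every $\sigma>0$, or the boundary fails to be
extremal for every sufficiently small $\sigma$.
\end{enumerate}
\end{theorem}

\subsection{Exact examples}

\begin{example}[Four classes without a valley]
Take means $(\pm1,\pm1)$, equal priors, and $\Sigma=\sigma^2I$. On the facet
$x_1=0$, $x_2>0$, put $r=\tanh(x_2/\sigma^2)$. The posterior takes each of the
values $(1\pm r)/4$ twice. Identifying $n^\perp$ with $\R$, we find $v=1$,
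$A=(1+r^2)/4$, $T=(1-r^2)^2/4<A$, and $\chi=r(1-r^2)/4$. Therefore
\[
  \Psi=-2+\frac{(1-r^2)^2}{(1+r^2)(3-r^2)}<-\frac53 .
\]
Every facet point is a strict normal maximum. In contrast, four classes on a
regular tetrahedron produce a minimum whenever $a<a_4\approx0.3431$.
\end{example}

\begin{example}[An accidental ridge]\label{ex:collinear}
Take $d=1$, means $1,0,-1$, equal priors, and $\sigma^2=1/\log4$. At the
boundary point $x=1/2$, with derivatives taken in $x/\sigma^2$,
\[
  \eta=\tfrac19(4,4,1),\quad \eta'=\tfrac4{27}(2,-1,-1),\quad
  \eta''=\tfrac4{27}(0,-1,1),\quad \eta'''=\tfrac4{81}(-4,5,-1).
\]
Hence $\norm{\eta'}^2$ has first derivative $0$ and second derivative
$-4(4/27)^2$. By symmetry, both boundary points are strict normal maxima,
although neither is a mirror. Thus Theorem~\ref{thm:rigidity} fails without
its hypothesis on collinear means, and ``sufficiently small'' cannot be deleted
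from Theorem~\ref{thm:magnitude}(b).
\end{example}

Appendix~\ref{app:local} proves the two propositions of this section, and
Appendix~\ref{app:rigidity} proves the two theorems.

\section{Conclusions}\label{sec:conclusions}

In the regular simplex, the local criterion of \citet{Panahi2026} is part of a
global law. Theorem~\ref{thm:global} shows that a normal line has one peak or
two and locates them, while Corollary~\ref{cor:thresholds} gives the transition
for all class counts. Outside the simplex, Theorems~\ref{thm:rigidity}
and~\ref{thm:magnitude} identify reflection symmetry as the reason why FTMLE
extrema can lie exactly on the boundary. Without it,
Proposition~\ref{prop:shift} quantifies the error made by reading a ridge as a
boundary.

Our results concern the probability endpoint with affine or locally affine
logits. The one-or-two-peak law is proved only for the simplex. We also have
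not classified all fixed models with extremal boundary when no directional
condition is imposed; Example~\ref{ex:collinear} shows that such a
classification must include models that are not reflection models.

\appendix

\section{Proofs for the regular-simplex results}\label{app:simplex}

In this appendix, $m$ ranges over the competitors. Put
\[
  \beta_m=\frac{b_m}{a}\in(0,1),\qquad B=\sum_m\beta_m=\frac1a-2,\qquad
  \omega=2\cosh t,\qquad Z=\omega+B .
\]
All competitors have $\xi_m=0$, so $\eta(x(t))=q/Z$ with $q_i=e^t$,
$q_j=e^{-t}$, and $q_m=\beta_m$. Thus $f=\zeta/Z$, where $\zeta(t)$ is the
largest eigenvalue of $\diag(q)-qq^\top/Z$. Changing the sign of $t$ exchanges
two coordinates, so $\zeta$ and $f$ are even.

The idea is to use this eigenvalue as the independent variable. Define
\[
  S(\zeta)=\sum_m\frac{\beta_m}{\zeta-\beta_m},\qquad
  Q(\zeta)=\sum_m\frac{\beta_m^2}{(\zeta-\beta_m)^2},\qquad
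  R(\zeta)=\frac1{S(\zeta)-1},
\]
\[
  \Phi(\zeta)=B+\zeta+\zeta^{-1}+(\zeta-\zeta^{-1})R(\zeta).
\]
Since $-\zeta S'=S+Q$ and $R^2S=R+R^2$,
\begin{equation}\label{eq:Rprime}
  \zeta R'=R+R^2(1+Q).
\end{equation}
On $(\max_m\beta_m,\infty)$, the function $S$ decreases strictly from $\infty$
to $0$. Let $r$ be the point of this interval where $S(r)=1$.

\begin{lemma}[Convex parametrization]\label{lem:convex}
The function $\zeta(t)$ is real analytic, and
\begin{equation}\label{eq:zeta-expansion}
  \zeta(t)=1+\tfrac12\bigl(S(1)-1\bigr)t^2+O(t^4).
\end{equation}
If $S(1)\leq1$, it is nonincreasing on $[0,\infty)$. If $S(1)>1$, it is an
increasing bijection from $[0,\infty)$ onto $[1,r)$, and $Z(t)=\Phi(\zeta(t))$.
In the latter case, $\mathcal H(\zeta)\coloneqq\Phi(\zeta)/\zeta$ is strictly
convex on $[1,r)$ and tends to infinity at $r$.
\end{lemma}

\begin{proof}
At $t=0$, every unit vector $u$ satisfies
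$u^\top\diag(q)u-(q^\top u)^2/Z\leq1$, with equality exactly for
$u=\pm(e_i-e_j)/\sqrt2$. Hence $\zeta(0)=1$ is a simple eigenvalue.

For $t>0$, let $q_{(2)}=\max(e^{-t},\max_m\beta_m)$. On $(q_{(2)},e^t)$, the
function $s\mapsto\sum_kq_k/(q_k-s)$, summed over all classes, increases from
$-\infty$ to $\infty$. At its zero $s$, the vector $u_k=q_k/(q_k-s)$ satisfies
$q^\top u=Z$ and $q_ku_k-q_k=su_k$, so it is an eigenvector with eigenvalue
$s$. The matrix is bounded above by $\diag(q)$, so its second eigenvalue is at
most $q_{(2)}$. Therefore $s=\zeta(t)$, and this eigenvalue is simple.
Analyticity follows.

The equation just obtained is
$(2-\zeta\omega)/(1-\zeta\omega+\zeta^2)=S(\zeta)$. Subtracting $1$ gives
\begin{equation}\label{eq:secular}
  \bigl(S(\zeta)-1\bigr)\bigl(\omega-\zeta-\zeta^{-1}\bigr)=\zeta-\zeta^{-1}.
\end{equation}
Since $\zeta$ is even, comparing coefficients of $t^2$ proves
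\eqref{eq:zeta-expansion}.

For $t>0$, the second factor in \eqref{eq:secular} is positive because
$e^{-t}<\zeta<e^t$. Thus $r-\zeta$ and $\zeta-1$ have the same sign. If $r=1$,
then $\zeta\equiv1$. Otherwise $\zeta(t)$ lies strictly between $1$ and $r$,
and \eqref{eq:secular} says that $Z(t)=\Phi(\zeta(t))$. This identity also
holds at $t=0$. As $Z$ is strictly increasing, $\zeta$ is injective on
$[0,\infty)$, hence strictly monotone. As $Z\to\infty$, it tends to $r$, the
only pole of $\Phi$ in the closed interval between $1$ and $r$. Finally, $r>1$
exactly when $S(1)>1$. This proves the monotonicity statements.

Now let $r>1$, and suppose the $\beta_m$ take $J$ distinct values. The
numerator of $S-1$ has degree $J$. One zero is $r$, and there is one between
each pair of consecutive poles. Call the latter $r_2,\ldots,r_J\in(0,1)$. These
are all the zeros, and $S'<0$ at each of them. At infinity,
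$R=-1-B/\zeta+O(\zeta^{-2})$, so $\Phi\to0$. At zero, $S(0)=2-C$, so $\Phi$ has
residue $1-R(0)=C/(C-1)$. Its partial fraction expansion is therefore
\begin{equation}\label{eq:partial}
  \Phi(\zeta)=\frac{A_0}{\zeta}+\frac{A_1}{r-\zeta}
  +\sum_{k=2}^J\frac{A_k}{\zeta-r_k},
\end{equation}
where
\[
  A_0=\frac C{C-1},\qquad A_1=\frac{r-r^{-1}}{|S'(r)|},\qquad
  A_k=\frac{r_k^{-1}-r_k}{|S'(r_k)|}\quad(k\geq2)
\]
are all positive. After division by $\zeta$, each term is positive on $[1,r)$,
and its logarithm has positive second derivative. Each term is thus strictly
convex, and the term containing $A_1$ diverges at $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
\emph{Shape and part (a).}
By \eqref{eq:psi}, $\psi_{ij}=S(1)-1-2a$. If $S(1)\leq1$, then $\psi_{ij}<0$,
and $f=\zeta/Z$ is strictly decreasing on $[0,\infty)$ by
Lemma~\ref{lem:convex}.

If $S(1)>1$, then $1/f(t)=\mathcal H(\zeta(t))$. The strictly convex function
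$\mathcal H$ has a unique minimizer in $[1,r)$, decreases strictly before it,
and increases strictly after it. This defines $t_\star$, and $t_\star>0$
exactly when $\mathcal H'(1)<0$. Since $\Phi(1)=1/a$ and $\Phi'(1)=2R(1)$,
\[
  \mathcal H'(1)=\frac2{S(1)-1}-\frac1a=-\frac{\psi_{ij}}{a\,(S(1)-1)} .
\]
This proves (a).

\emph{Part (b).}
If $\psi_{ij}=0$, then $R(1)=1/(2a)$ and $\Phi'(1)=\Phi(1)$. By
\eqref{eq:Rprime},
\[
  \mathcal H''(1)=\Phi''(1)=2-2R(1)+4R'(1)=2+\frac1a+\frac{1+Q(1)}{a^2}.
\]
By \eqref{eq:zeta-expansion}, $\zeta-1=at^2+O(t^4)$. Hence
$1/f=1/a+\frac12a^2\mathcal H''(1)t^4+O(t^6)$, and inversion gives (b).

\emph{Part (c).}
We must show that $B<\omega<B+2$ at $t_\star$. If $t_\star=0$, then $\omega=2$
and $0<B<S(1)\leq1+2a<2$, as required.

Let $t_\star>0$, and evaluate all functions at $\zeta=\zeta(t_\star)\in(1,r)$.
Then $R>0$ and $S=1+1/R$. Put
\[
  u=\zeta^{-1}\in(0,1),\qquad N=R^2(1+Q),\qquad U=uB,\qquad
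  V=u\omega=1+u^2+(1-u^2)R .
\]
By \eqref{eq:Rprime}, $\Phi'=(1-u^2)(1+R+N)+(1+u^2)R$. The condition
$\mathcal H'=0$ reads $\Phi'=U+V$, that is,
\begin{equation}\label{eq:critical}
  U=(1-u^2)(1+N)+(1+u^2)(R-1).
\end{equation}
The numbers $s_m=\beta_m/(\zeta-\beta_m)$ satisfy $u\beta_m=(1-u\beta_m)s_m$
and $s_m-u\beta_m=(1-u\beta_m)s_m^2$. Summing and using $\beta_m<1$ gives
\begin{equation}\label{eq:two-bounds}
  U>(1-u)S,\qquad S-U>(1-u)Q>0 .
\end{equation}

Suppose that $\omega\geq B+2$. Then
\begin{equation}\label{eq:U-upper}
  U\leq V-2u=(1-u)^2+(1-u^2)R .
\end{equation}
With the first inequality in \eqref{eq:two-bounds}, this gives
$1/R<R+u(R-1)$, which forces $R>1$. Then $N>R$, and \eqref{eq:critical} gives
$U>(1-u^2)(1+R)$. This contradicts \eqref{eq:U-upper}, since $1-u^2>(1-u)^2$.

Suppose next that $\omega\leq B$, so that $V\leq U<S$. If $R\geq1$, then
$V\geq2\geq S$, which is impossible. Hence $R<1$ and $U\geq V\geq1+R$. Now
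\eqref{eq:two-bounds} gives $(1-u)Q<1/R-R$, and so
\[
  (1-u^2)N<R^2+(1+u)R(1-R^2).
\]
Using \eqref{eq:critical},
\[
  U-V=(1-u^2)N-1-3u^2+2u^2R<(1-R^2)\bigl((1+u)R-1\bigr)-u^2 .
\]
Put $\rho=1-R$. The product on the right is either negative or at most
$2\rho(u-\rho)\leq u^2/2$. Thus $U<V$, a contradiction. This proves
\eqref{eq:location}.

\emph{Sharpness.}
As $a\uparrow1/2$, the inequalities $1\leq\cosh t_\star<1/(2a)$ show that the
upper gap tends to zero. For the lower bound, take all $\beta_m=1/2$ and let
$C\to\infty$. Such facet points exist because affinely independent weights
realize every positive posterior. Here $B=(C-2)/2$, $J=1$, $r=B+1/2$, and
$A_1=B(r-r^{-1})$, and $\psi_{ij}>0$ for large $C$. By \eqref{eq:partial}, the
equation $\zeta\Phi'=\Phi$ becomes
\[
  A_1(2\zeta-r)=2A_0(r-\zeta)^2/\zeta .
\]
It follows that $0<2\zeta-r<A_0r/A_1=O(1/B)$. Substitution in
\eqref{eq:partial} gives $Z=2B+O(1/B)$, and hence
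$2\cosh t_\star=B+O(1/B)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:thresholds}]
Fix $a\in(1/C,1/2)$. Every choice of $b_m\in(0,a)$ with sum $1-2a$ occurs on
the facet. The function $s\mapsto s/(a-s)$ is convex on $(0,a)$, so
\eqref{eq:psi} is smallest when the $b_m$ are equal. Its minimum is
\[
  \frac{P_C(a)}{Ca-1},\qquad P_C(a)\coloneqq C(1-3a-2a^2)+6a-1 .
\]
The polynomial $P_C$ is strictly decreasing for $a>0$ and has positive root
$a_C$. It is positive at $1/C$ and negative at $1/2$. Hence $\psi_{ij}>0$ for
all choices if $a<a_C$, while equal $b_m$ give $\psi_{ij}\leq0$ if $a\geq a_C$.

If $a>1/3$, then $b_m\leq b<a$, so
\[
  \psi_{ij}\leq\frac b{a-b}-1-2a=\frac{P_3(a)}{3a-1}.
\]
This is nonpositive exactly when $a\geq a_3$. For $C\geq4$, the bound is
approached by letting one $b_m$ tend to $b$. If $a\leq1/3$, then $C\geq4$, and
we may let one $b_m$ tend to $a$ and divide the remaining mass equally. This is
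feasible because $a>1/C$, and it gives $\psi_{ij}\to\infty$.
Theorem~\ref{thm:global}(a) now yields the three regimes.

Let $a_\infty=(\sqrt{17}-3)/4$, the positive root of $1-3a-2a^2$. Since
$P_C(a_\infty)=6a_\infty-1>0$, we have $a_C>a_\infty$. Therefore
$P_{C+1}(a_C)=1-3a_C-2a_C^2<0$, so $a_{C+1}<a_C$. The limit follows from the
formula for $a_C$.
\end{proof}

\section{Proofs for mirror facets and ridge displacement}\label{app:local}

Write $\eta_m(t)=\eta_m(x(t))$, use primes for derivatives in $t$, and set
$\bar z(t)=\sum_m\eta_m(t)z_m$. By \eqref{eq:coordinates}, the matrix
$M(t)=\kappa^{-2}D\eta^\top D\eta$ has the following blocks relative to
$\R n\oplus n^\perp$:
\[
  M_{11}=\sum_m(\eta_m')^2,\qquad
  M_{21}=\sum_m\eta_m'\eta_m(z_m-\bar z),\qquad
  M_{22}=\sum_m\eta_m^2(z_m-\bar z)(z_m-\bar z)^\top .
\]
Its largest eigenvalue is $L(t)=\Lambda_p(x(t))^2/\kappa^2\geq M_{11}$. By
interlacing, all other eigenvalues are at most $\norm{M_{22}}$. Thus, whenever
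$M_{11}>\norm{M_{22}}$, the eigenvalue $L$ is simple and analytic, and the
Schur complement gives
\begin{equation}\label{eq:schur}
  L=M_{11}+M_{21}^\top(LI-M_{22})^{-1}M_{21}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:mirror}]
Reflection in $H_{ij}$ is an isometry that permutes the components of $\eta$,
so $L$ is even. By Rellich's theorem, the eigenvalues of a real-analytic
symmetric matrix function of one real variable can be labeled as analytic
functions \citep[Chapter~II, Section~6]{Kato1976}. On a sufficiently short
interval $[0,\delta)$, $L$ therefore agrees with one analytic function and is
monotone. By evenness, $0$ is a local extremum.

The first and third moments of $\xi$ under $p$ vanish. Differentiating
\eqref{eq:coordinates} at $t=0$ gives
\[
  \eta_m'=p_m\xi_m,\qquad \eta_m''=p_m(\xi_m^2-v),\qquad
  \eta_m'''=p_m(\xi_m^3-3v\xi_m).
\]
Sums that are odd in $\xi$ cancel. Hence $M_{11}(0)=A$, $M_{21}(0)=0$, and
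$M_{22}(0)=T$, which proves the directional statement. Also $\bar z'(0)=0$, so
$M_{21}(t)=t\chi+O(t^2)$. The coefficient of $t^2$ in $M_{11}$ is
\[
  \sum_m\bigl((\eta_m'')^2+\eta_m'\eta_m'''\bigr)
  =\sum_mp_m^2\bigl(2\xi_m^4-5v\xi_m^2+v^2\bigr).
\]
If $A>\norm T$, then \eqref{eq:schur} and evenness give
$L=A(1+\Psi t^2+O(t^4))$. Taking the square root completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shift}]
Estimates for functions of $t$ hold in $C^2[-1,1]$ unless stated otherwise.
Each competitor probability and its first three derivatives are $O(b)$. Since
$z_i=z_j=0$, it follows that $M_{21}=O(b)$ and $M_{22}=O(b^2)$. Put
\[
  \Delta(t)\coloneqq\eta_i-\eta_j
  =\frac{2a\sinh t}{2a\cosh t+\sum_{m\neq i,j}b_me^{\xi_mt}} .
\]
Then $\Delta'=\sech^2t+O(b)$. As $\eta_i'+\eta_j'=O(b)$, we have
$M_{11}=\frac12(\Delta')^2+O(b^2)$. For small $b$, the gap
$M_{11}-\norm{M_{22}}$ is bounded below by a positive constant. Thus $L$ and
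$(LI-M_{22})^{-1}$ are bounded in $C^2$, and \eqref{eq:schur} yields
\begin{equation}\label{eq:phi}
  \phi\coloneqq\sqrt{2L}=\Delta'+O(b^2)=\sech^2t+O(b).
\end{equation}
The second derivative of $\sech^2t$ is negative on $[-\frac12,\frac12]$. Its
first derivative is positive on $[-1,-\frac12]$ and negative on $[\frac12,1]$.
For small $b$, the same holds for $\phi$, with bounds uniformly away from zero.
Hence $\phi$ has exactly one critical point $t_\star$, which is a strict
maximum.

Let $h=\sum_{m\neq i,j}b_m\xi_m$. Direct differentiation gives
$\Delta''(0)=-4ah$, so $E\coloneqq\phi'(0)+2h=O(b^2)$ by \eqref{eq:phi}. Regard
$E$ as a function of the free variables $(b_m)$, with $a=(1-b)/2$. It is
analytic near the origin because $L$ is simple and positive there. The
quadratic bound holds for all small nonnegative $(b_m)$, so $\nabla E(0)=0$ and
$\nabla E=O(b)$.

Setting the unmatched $b_m$ to zero makes \eqref{eq:coordinates} mirror
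symmetric, and then $\phi'(0)=h=E=0$. The mean value theorem therefore gives
$E=O(b\,\bu)$ at the original point, and also $h=O(\bu)$. Uniform concavity now
gives $t_\star=O(\bu)$. Between $0$ and $t_\star$, \eqref{eq:phi} shows that
$\phi''=-2+O(b)$ pointwise. Consequently
\[
  0=\phi'(t_\star)=-2h+O(b\,\bu)+\bigl(-2+O(b)\bigr)t_\star ,
\]
which proves \eqref{eq:shift}.
\end{proof}

\section{Proofs for the rigidity results}\label{app:rigidity}

\begin{proof}[Proof of Theorem~\ref{thm:rigidity}(a)]
\emph{Step 1: two identities on the whole hyperplane.}
Use the coordinates \eqref{eq:coordinates}. On the patch, $n$ is an eigenvector
of $M$, so $M_{21}=0$. Its eigenvalue is the largest and is simple, so its
derivative in $t$ equals $\partial_tM_{11}$. This derivative vanishes at a
normal extremum. Thus, on the patch,
\begin{equation}\label{eq:identities}
  \sum_m\partial_t\eta_m\,\nabla_y\eta_m=0,\qquad
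  \sum_m\partial_t\eta_m\,\partial_t^2\eta_m=0 .
\end{equation}
Both expressions are real analytic in $y$. They therefore vanish on all of
$H_{ij}$, including the part outside the decision boundary.

Call a set of all classes sharing one value of $z_m$ a \emph{fiber}. No three
weights are collinear, so a fiber consists of one class, or of two classes with
different $\xi_m$. Since $C\geq3$, there are at least two fibers. Choose
$e\perp n$ such that $e^\top z_m$ separates the fibers, and define the
\emph{levels} $g_m=e^\top z_m-\min_ke^\top z_k\geq0$. On the line
$y=(\log\epsilon)e$, the posterior is proportional to
$c_m\epsilon^{g_m}e^{\xi_mt}$, where $c$ is a positive multiple of $p$.
Rescaling $c$ and adding a constant to all $\xi_m$ do not change the posterior.
We may thus assume that
\[
  \sum_{g_m=0}c_m=1,\qquad \sum_{g_m=0}c_m\xi_m=0 .
\]
At $t=0$, let $\bar\xi$ and $\bar g$ be the posterior means of $\xi$ and $g$,
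and let $v$ be the posterior variance of $\xi$. These are functions of
$\epsilon$. For all $\epsilon>0$, \eqref{eq:identities} gives
\begin{align}
  \sum_mc_m^2\epsilon^{2g_m}(\xi_m-\bar\xi)(g_m-\bar g)&=0,\label{eq:align}\\
  \sum_mc_m^2\epsilon^{2g_m}(\xi_m-\bar\xi)\bigl((\xi_m-\bar\xi)^2-v\bigr)&=0.
  \label{eq:stationary}
\end{align}
We study these identities as $\epsilon\downarrow0$. Put
\[
  P_k(g)=\sum_{g_m=g}c_m\xi_m^k,\qquad Q_k(g)=\sum_{g_m=g}c_m^2\xi_m^k .
\]
Call a fiber \emph{symmetric} if it is a single class with $\xi=0$, or a pair
with equal $c$ and opposite $\xi$. Then
\begin{equation}\label{eq:test}
  P_1(g)=Q_1(g)=0\quad\Longrightarrow\quad
  \text{the fiber at level $g$ is symmetric.}
\end{equation}
This is clear for one class. For a pair $(c,\xi)$, $(c',\xi')$, the first
equation gives $c\xi=-c'\xi'\neq0$, and the second then gives $c=c'$.

\emph{Step 2: the lowest fiber is symmetric.}
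Let $\alpha$ be the smallest positive level. Then $\bar\xi=O(\epsilon^\alpha)$
and $\bar g=(\alpha P_0(\alpha)+o(1))\epsilon^\alpha$. The left side of
\eqref{eq:align} equals $-Q_1(0)\bar g+O(\epsilon^{2\alpha})$. Hence
$Q_1(0)=0$, and \eqref{eq:test} applies. Let $v_0$ be the common value of
$\xi_m^2$ on this fiber, so that $v\to v_0$.

\emph{Step 3: expansions at the first asymmetric fiber.}
Suppose that some fiber is not symmetric, and let $\gamma\geq\alpha$ be the
lowest level of such a fiber. Abbreviate $P_k=P_k(\gamma)$ and
$Q_k=Q_k(\gamma)$. Lower fibers contribute nothing to sums that are odd in
$\xi$, so
\begin{equation}\label{eq:mean1}
  \bar\xi=(P_1+o(1))\epsilon^\gamma .
\end{equation}
Write \eqref{eq:align} as
\[
  \sum_mc_m^2\epsilon^{2g_m}\xi_m(g_m-\bar g)
  =\bar\xi\sum_mc_m^2\epsilon^{2g_m}(g_m-\bar g).
\]
The left side is $(\gamma Q_1+o(1))\epsilon^{2\gamma}$, and the sum on the
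right is $-Q_0(0)\bar g+O(\epsilon^{2\alpha})$. Therefore
\begin{equation}\label{eq:mean2}
  \bar\xi=-\Bigl(\frac{\gamma Q_1}{\alpha P_0(\alpha)Q_0(0)}+o(1)\Bigr)
  \epsilon^{2\gamma-\alpha}.
\end{equation}
In \eqref{eq:stationary}, separate odd and even powers of $\xi$ by means of
\[
  (\xi-\bar\xi)\bigl((\xi-\bar\xi)^2-v\bigr)
  =\xi^3+(3\bar\xi^2-v)\xi+\bar\xi\,(v-3\xi^2-\bar\xi^2).
\]
This gives
\begin{equation}\label{eq:mean3}
  (Q_3-v_0Q_1+o(1))\epsilon^{2\gamma}+\bar\xi\,\mathcal E=0,\qquad
  \mathcal E\coloneqq\sum_mc_m^2\epsilon^{2g_m}(v-3\xi_m^2-\bar\xi^2).
\end{equation}

\emph{Step 4: contradiction.}
If $v_0>0$, then $\mathcal E\to-2v_0Q_0(0)\neq0$, so
$\bar\xi=O(\epsilon^{2\gamma})$ by \eqref{eq:mean3}. Equations
\eqref{eq:mean1} and \eqref{eq:mean2} force $P_1=Q_1=0$. By \eqref{eq:test},
this contradicts the choice of $\gamma$.

Hence $v_0=0$. The lowest fiber is then a single class, and $Q_0(0)=1$. Both
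$v$ and $\mathcal E$ have the form $(P_2(\alpha)+o(1))\epsilon^\alpha$.
Substituting \eqref{eq:mean2} into \eqref{eq:mean3} gives
\begin{equation}\label{eq:sign}
  Q_3=\frac{\gamma P_2(\alpha)}{\alpha P_0(\alpha)}\,Q_1,
  \qquad\text{and in particular}\qquad Q_1Q_3\geq0 .
\end{equation}

Suppose that $\gamma>\alpha$. Comparing \eqref{eq:mean1} with \eqref{eq:mean2}
gives $P_1=0$. The asymmetric fiber must then be a pair with
$k\coloneqq c\xi=-c'\xi'\neq0$ and $\xi+\xi'\neq0$. Since $\xi\xi'<0$,
\[
  Q_1Q_3=k^2\Bigl(\frac1\xi+\frac1{\xi'}\Bigr)\cdot k^2(\xi+\xi')
  =\frac{k^4(\xi+\xi')^2}{\xi\xi'}<0,
\]
contradicting \eqref{eq:sign}.

Suppose finally that $\gamma=\alpha$. Equations \eqref{eq:mean1},
\eqref{eq:mean2}, and \eqref{eq:sign} give
\[
  Q_1+P_0P_1=0,\qquad Q_3+P_2P_1=0 .
\]
For a single class, the first equation is $2c^2\xi=0$, so the fiber is
symmetric. For a pair, put $X=c(2c\xi+c'\xi')$ and $X'=c'(c\xi+2c'\xi')$. The
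equations become
\[
  X+X'=0,\qquad \xi^2X+\xi'^2X'=0 .
\]
If $X=X'=0$, then $\xi=\xi'=0$, which is impossible. Thus $\xi^2=\xi'^2$, and
so $\xi'=-\xi\neq0$. Now $0=X+X'=2\xi(c^2-c'^2)$ gives $c=c'$. The fiber is
again symmetric, a contradiction.

All fibers are therefore symmetric. The fiber $\{i,j\}$ originally had
$\xi=\pm1$, so the constant added in Step~1 was zero. The facet is a mirror.
\end{proof}

\begin{lemma}[From mirrors to an orbit]\label{lem:orbit}
In a reflection model, every facet is a mirror. Conversely, suppose that every
facet is a mirror, that each class is the unique Bayes decision somewhere, and
that no three logits agree on a hyperplane. Then the model is a reflection
model.
\end{lemma}

\begin{proof}
Consider a reflection model with group $\Gamma$, and translate $x_c$ to $0$.
The \emph{chambers} are the components of the complement of the reflecting
hyperplanes of $\Gamma$. Each orbit meets each closed chamber in exactly one
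point \citep[Section~1.12]{Humphreys1990}.

Let $x$ lie in a chamber, and let $\nu_m$ maximize $\nu_m^\top x$. Comparing
$\nu_m$ with its reflections gives $(u^\top\nu_m)(u^\top x)\geq0$ for the
normal $u$ of every reflecting hyperplane. Thus $\nu_m$ lies in the closed
chamber of $x$, and the maximizer is unique. Each facet is consequently covered
by the finitely many reflecting hyperplanes, so $H_{ij}$ is one of them. Since
$\norm{\nu_i}=\norm{\nu_j}$, we have $\kappa\xi_m=n^\top\nu_m$. Reflection in
$H_{ij}$ permutes the $\nu_m$, reverses $\xi_m$, and preserves $z_m$ and
$\nu_m^\top x_0$. Hence the facet is a mirror.

For the converse, let $\Gamma$ be the group of affine isometries generated by
the reflections in the facet hyperplanes. Its elements permute the components
of $\eta$ and move points parallel to the span $\mathcal V$ of the $\nu_m$. If
$\varrho,\varrho'\in\Gamma$ induce the same permutation, then
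$\eta(\varrho x)=\eta(\varrho'x)$ for all $x$. The vector $\varrho x-\varrho'x$
then lies in both $\mathcal V$ and $\mathcal V^\perp$, so $\varrho=\varrho'$.
Thus $\Gamma$ is finite and fixes the centroid $x_c$ of an orbit.

Triple ties lie in finitely many affine subspaces of codimension at least two.
Any two open decision regions can therefore be joined by a segment that meets
the boundary only in facets. The reflection in $\B_{ij}$ exchanges $\eta_i$ and
$\eta_j$, so $\Gamma$ acts transitively on the classes. It follows that
$\eta(x_c)$ is uniform. The linear parts of $\Gamma$ form a finite reflection
group that permutes the gradients $\nabla\eta_m(x_c)=\nu_m/C$ transitively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigidity}(b)]
Three logits that agree on a hyperplane have collinear weights, which is
excluded. If every facet contains an exact patch, part (a) and
Lemma~\ref{lem:orbit} therefore show that the model is a reflection model.

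Conversely, in a reflection model each facet is a mirror and is a cone with
apex $x_c$. Along any ray in this cone, $b\to0$, so $A\to1/2$ and $T\to0$. The
relatively open set where $A>\norm T$ is thus nonempty. It is an exact patch by
Proposition~\ref{prop:mirror}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:magnitude}]
(a) Sufficiency follows from Theorem~\ref{thm:global}. For necessity, affinely
independent weights realize every positive posterior. Thus every pair $i,j$ has
a facet, and all small positive vectors $(b_m)$ occur on it. Extremality forces
$t_\star=0$ in Proposition~\ref{prop:shift}. Hence $\sum b_m\xi_m=O(b^2)$ for
all these vectors, so $\xi_m=0$ for every competitor. We obtain
$\norm{w_m-w_i}=\norm{w_m-w_j}$ for all distinct $i,j,m$, which gives
Assumption~\ref{ass:simplex}.

(b) With equal priors, the facets and the pairs $(\xi_m,z_m)$ do not depend on
$\sigma$. Class $m$ is the unique decision at $\mu_m$. On $H_{ij}$,
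\[
  \frac{\eta_m(x)}{\eta_i(x)}=e^{-\delta_m(x)/\sigma^2},\qquad
  \delta_m(x)\coloneqq\tfrac12\norm{\Sigma_0^{-1/2}(x-\mu_m)}^2
  -\tfrac12\norm{\Sigma_0^{-1/2}(x-\mu_i)}^2 .
\]
Each $\delta_m$ is affine, and the formula shows that the mirror property is
independent of $\sigma$. No three logits agree on a hyperplane: their means
would be collinear and would lie on one ellipsoid, whereas a line meets an
ellipsoid at most twice. If all facets are mirrors, Lemma~\ref{lem:orbit} and
Proposition~\ref{prop:mirror} give the first alternative.

Otherwise, fix a facet $\B_{ij}$ that is not a mirror. Group its competitors by
the restriction of $\delta_m$ to $H_{ij}$. Two competitors belong to the same
group exactly when they have the same $z_m$ and the same $b_m$. Each group has
at most two members, so it contains an unmatched competitor exactly when its
values $\xi_m$ have nonzero sum. At least one group has nonzero sum.

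Choose $x_0\in\B_{ij}$ at which different groups have different values of
$\delta_m$. This excludes only finitely many proper affine subspaces of
$H_{ij}$. Among the groups with nonzero sum, take the one with the smallest
$\delta_m(x_0)$. Let $s\neq0$ be its sum, and let $b_\ast$ be the posterior
probability of each of its members. As $\sigma\to0$,
\[
  b\to0,\qquad \bu=O(b_\ast),\qquad \sum_{m\neq i,j}b_m\xi_m=(s+o(1))\,b_\ast .
\]
The constants in Proposition~\ref{prop:shift} do not depend on $\sigma$, so
$t_\star=-(s+o(1))b_\ast\neq0$ for all sufficiently small $\sigma$. Since
$t_\star$ is the only critical point in $[-1,1]$, the point $x_0$ is not a
normal extremum.
\end{proof}

\end{document}
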